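# A Short Proof of the Runtime Bounds for Fixed-Rank Unsupervised Least-Squares Classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

Unsupervised regularized least-squares classification asks for the binary labeling of $n$ patterns that admits the best regularized least-squares fit. Gieseke, Pahikkala, and Igel showed that, for a kernel matrix of fixed rank $r$ with known eigendecomposition, the task can be solved exactly in $\mathcal O(n^r)$ time if $r\le 2$ and in $\mathcal O(n^{r-1})$ time if $r\ge 3$. Their proof relies on the optimal construction of hyperplane arrangements. We give an elementary, self-contained proof of the same bounds. Its core is a seven-line recursive variant of selection sort, during which every subset of a planar point set that lies below a line appears as a prefix of the array. Its running time follows from counting swaps. The resulting algorithm is deterministic, needs linear working space, and makes no general position assumption.

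**Keywords:** Maximum Margin Clustering, Binary Quadratic Optimization, Linear Separability

## 1. Introduction

In *maximum margin clustering* (Xu et al., 2005), the labels of the training patterns are optimized together with the classifier. The variant with the square loss is called *unsupervised regularized least-squares classification*. Although there are $2^n$ labelings, Gieseke et al. (2013, Theorem 5) proved that an optimal one can be found in $\mathcal O(n^{r-1})$ time for kernel matrices of fixed rank $r\ge3$, and in $\mathcal O(n^r)$ time for $r\le2$.

Their argument is a reduction to a theorem of Allemand et al. (2001), who enumerate the vertices of a zonotope. That enumeration rests on the incremental construction of hyperplane arrangements (Edelsbrunner et al., 1986), whose analysis in turn needs the zone theorem (Edelsbrunner et al., 1993). More accessible enumeration schemes are known, but they have larger running times (Ferrez et al., 2005; Karystinos and Liavas, 2010; Markopoulos et al., 2014). The recent account of Soltanalian and Mousavi (2026) gives a direct sweep for rank two and refers to standard arrangement methods for general rank.

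The difficulty is already present for $r=3$, where one has to inspect all linear dichotomies of $n$ points in the plane. Sorting by angle around every point takes $\mathcal O(n^2\log n)$ time. The logarithm can be removed by building the dual line arrangement (Chazelle et al., 1985; Edelsbrunner et al., 1986), by a topological sweep with horizon trees (Edelsbrunner and Guibas, 1989), or by rotation trees (Overmars and Welzl, 1988). Each of these methods maintains a linked geometric structure. One has to show that the structure is updated correctly, amortize the searches in it, and provide for degenerate inputs.

**Contribution:** We prove the theorem of Gieseke et al. (2013) without using any of these results. The planar problem is solved by a selection sort with one change: before the selected point overtakes the points in front of it, these points are processed recursively. We arrived at this procedure by simplifying rotation trees. No tree is left in it, and its correctness proof follows a single separating line instead of an arrangement. The procedure and its analysis (Lemma 3) are our contribution. The other steps are known ideas, which we credit and prove where they occur.

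## 2. Mathematical Background

We first turn the learning task into the search for a longest signed sum of vectors, and then observe that optimal signs are linearly separable. As in Gieseke et al. (2013), elementary operations on real numbers take constant time, and hidden constants may depend on the fixed dimensions.

### 2.1. Unsupervised Regularized Least-Squares Classification

Given a positive semidefinite kernel matrix $\mathbf K\in\mathbb R^{n\times n}$ and $\lambda>0$, the task is

$$
\underset{\mathbf y\in\{-1,+1\}^n,\ \mathbf c\in\mathbb R^n}{\text{minimize}}\quad J(\mathbf y,\mathbf c)=\|\mathbf y-\mathbf K\mathbf c\|^2+\lambda\,\mathbf c^{\mathrm T}\mathbf K\mathbf c. \tag{1}
$$

If $\mathbf K=\mathbf 0$, every feasible pair is optimal. So let $\mathbf K=\sum_{k=1}^r\mu_k\mathbf v_k\mathbf v_k^{\mathrm T}$ with $r\ge1$, eigenvalues $\mu_k>0$, and orthonormal eigenvectors $\mathbf v_k$. Define $\mathbf a_1,\dots,\mathbf a_n\in\mathbb R^r$ and $\mathbf c(\mathbf y)\in\mathbb R^n$ by

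$$
[\mathbf a_i]_k=\sqrt{\frac{\mu_k}{\mu_k+\lambda}}\;[\mathbf v_k]_i,
\qquad
\mathbf c(\mathbf y)=\sum_{k=1}^r\frac{\langle\mathbf v_k,\mathbf y\rangle}{\mu_k+\lambda}\,\mathbf v_k. \tag{2}
$$

The minimum value in the next lemma is that of Gieseke et al. (2013, Equation 10), who follow Pahikkala et al. (2012).

**Lemma 1** *For fixed $\mathbf y$, the minimum of $J(\mathbf y,\cdot)$ is $n-\|\sum_i y_i\mathbf a_i\|^2$, and it is attained at $\mathbf c(\mathbf y)$.*

**Proof** We have $J=n-2\mathbf y^{\mathrm T}\mathbf K\mathbf c+\mathbf c^{\mathrm T}(\mathbf K^2+\lambda\mathbf K)\mathbf c$. Completing squares gives

$$
J=n-\sum_{k=1}^r\frac{\mu_k}{\mu_k+\lambda}\langle\mathbf v_k,\mathbf y\rangle^2+\sum_{k=1}^r\mu_k(\mu_k+\lambda)\Big(\langle\mathbf v_k,\mathbf c\rangle-\frac{\langle\mathbf v_k,\mathbf y\rangle}{\mu_k+\lambda}\Big)^2 .
$$

The first sum equals $\|\sum_i y_i\mathbf a_i\|^2$. The second is nonnegative and vanishes at $\mathbf c(\mathbf y)$. ■

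### 2.2. Separable Sign Vectors

Call $\mathbf y\in\{-1,+1\}^n$ *separable* with respect to $\mathbf b_1,\dots,\mathbf b_n\in\mathbb R^d$ if some $\mathbf u\in\mathbb R^d$ satisfies $y_i\langle\mathbf b_i,\mathbf u\rangle>0$ for all $i$. The following observation is standard; see Soltanalian and Mousavi (2026, Theorem 3.2) for a general form.

**Lemma 2** *If all $\mathbf a_i$ are nonzero, every maximizer $\mathbf y$ of $\|\sum_i y_i\mathbf a_i\|$ is separable with respect to $\mathbf a_1,\dots,\mathbf a_n$.*

**Proof** Let $\mathbf u=\sum_i y_i\mathbf a_i$. Flipping one sign cannot help, so $\|\mathbf u-2y_i\mathbf a_i\|^2\le\|\mathbf u\|^2$. Hence $y_i\langle\mathbf a_i,\mathbf u\rangle\ge\|\mathbf a_i\|^2>0$. ■

## 3. Unsupervised Least-Squares via Recursive Selection Sort

It now suffices to search a family of sign vectors that contains all separable ones. Additional candidates do no harm, since every sign vector is feasible. We construct such a family in the plane and then pass to higher dimensions.

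### 3.1. Planar Dichotomies

Consider $n$ labeled points in the plane, which may be collinear or coincide. Write $\xi(p)$ for the abscissa of $p$. For a point $q$, define

$$
p\prec_q p'\quad\iff\quad \xi(p)<\xi(p')<\xi(q)\ \text{ and $p'$ lies strictly below the segment } pq .
$$

Given the inequalities, the last condition says that $pq$ has smaller slope than $p'q$, so $\prec_q$ is transitive. For an additional symbol $*$, let $p\prec_* p'$ mean $\xi(p)<\xi(p')$.

Store the points in $A[1..n]$ by increasing abscissa, breaking ties by increasing ordinate. Set $A[n+1]=*$ and call $\mathrm{Sweep}(1,n+1)$. Both $A$ and the auxiliary array $L$ are global.

---

**Algorithm 1** $\mathrm{Sweep}(l,m)$

```
1: q ← A[m];  e ← m−1
2: for k = l to m−1 do
3:     for j = e down to k do
4:         if j < m−1 and A[j] ≺_q A[L[j+1]] then L[j] ← L[j+1] else L[j] ← j
5:     e ← L[k]
6:     Sweep(k, e)
7:     for j = e down to k+1 do swap A[j−1] and A[j]
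```

---

We call $q$ the *pivot* and $A[l..m-1]$ the *range* of the call. In *round* $k$, the point $A[e]$ is *selected* in Step 5 and *overtakes* the points of $A[k..e-1]$ in Step 7.

A call modifies $A$ and $L$ only within its range, so Steps 6 and 7 affect no position beyond $e$. Since the recurrence in Step 4 makes $L[j]$ depend only on $A[j..m]$, the entries of $L$ beyond $e$ remain valid for the next round. At Step 5, therefore, $L[k..m-1]$ is what a full scan from $m-1$ down to $k$ would produce.

This scan cuts $A[k..m-1]$ into consecutive *blocks* on which $L$ is constant. Call the last point of a block its *leader*. By Step 4:

* **(B1)** If $p$ is not a leader and $p'$ is the leader of its block, then $p\prec_q p'$.
* **(B2)** If $p$ is a leader and $p'$ is the leader of the next block, then $p\not\prec_q p'$.

The selected point is the first leader. It becomes the pivot of the recursive call, and the rest of its block becomes the range. By (B1), every pivot other than $*$ thus has larger abscissa than all points in its range.[^1]

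**Lemma 3** *The call $\mathrm{Sweep}(1,n+1)$ takes $\mathcal O(n^2)$ time and $\mathcal O(n)$ space. For every nonvertical line that contains none of the points, the points below the line form a (possibly empty) prefix of $A$ at some moment.*

**Proof** *Running time.* A point only overtakes points of smaller abscissa. Hence no pair is swapped twice, and the number of swaps is $S\le\binom n2$. Each recursive call is followed, in Step 7, by as many swaps as its range has points. So the lengths of all ranges add up to $n+S$. This bounds both the number of rounds and the total length of the scans made in first rounds. Every other scan is as long as the preceding execution of Step 7 in the same call. The time is thus $\mathcal O(n+S)$. The space consists of two arrays and a recursion stack of depth $\mathcal O(n)$.

*Correctness.* Fix the line, and call the points below it *low* and the others *high*. Say that $A$ is *tidy* if $\xi(p)<\xi(p')$ whenever a high point $p$ precedes a low point $p'$. The initial array is tidy, and tidiness can only be lost when a high point overtakes a low one. We need two facts.

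**(a)** *During a call with a low pivot, including its recursive calls, no high point overtakes a low one.*

Suppose that $p_1$ overtakes a low point $p_0$. Let $p_2,\dots,p_t$ be the pivots of the active calls, from the innermost one out to the given call. By (B1), we have $p_{j-1}\prec_{p_{j+1}}p_j$ for $0<j<t$. So the polygonal path $p_0p_1\cdots p_t$ is the graph of a convex function. Both of its ends are low, and hence $p_1$ is low.

**(b)** *Suppose that $A$ is tidy and that a call whose pivot $q$ is high or $*$ selects a high point $A[e]$. Then all of $A[e..m-1]$ is high.*

Suppose that a block other than the first contains a low point $p'$, and let $p$ be the leader of the preceding block. If $p$ were high, then $p\prec_q p'$: tidiness gives $\xi(p)<\xi(p')$, and for $q\ne *$ the segment $pq$ lies above the line while $p'$ lies below it. By (B1) and transitivity, this would contradict (B2). So the preceding block has a low leader. Repeating the argument shows that the first leader $A[e]$ is low, a contradiction.

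Now say that a call $\mathrm{Sweep}(l,m)$ is *promising* if, when it starts, $A$ is tidy, $A[1..l-1]$ is low, and $A[m..n]$ is high. The initial call is promising. We show by induction on $m-l$ that the low points form a prefix at some moment of every promising call.

By (a), a round that selects a low point keeps $A$ tidy, and it puts that point at position $k$. If all rounds are of this kind (or there are none), the call ends with $A[1..m-1]$ low and $A[m..n]$ high, as required. Otherwise, consider the first round $k$ that selects a high point. At that moment $A$ is tidy, $A[1..k-1]$ is low, and $A[e..n]$ is high by (b). Thus $\mathrm{Sweep}(k,e)$ is a promising call with a shorter range, and the induction hypothesis applies. ■

### 3.2. Upper Runtime Bounds

Each further dimension costs a factor of $\mathcal O(n)$, by the classical device of restricting to hyperplanes (compare Goodman and Pollack, 1983; Edelsbrunner and Guibas, 1989). For the induction, we distinguish the vectors that define separability from those that are summed.

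**Lemma 4** *Fix $r\ge1$ and $d\ge3$. Let $\mathbf b_1,\dots,\mathbf b_n\in\mathbb R^d$ be nonzero, let $\mathbf a_0,\dots,\mathbf a_n\in\mathbb R^r$ be arbitrary, and put $h(\mathbf y)=\|\mathbf a_0+\sum_{i=1}^n y_i\mathbf a_i\|^2$. In $\mathcal O(n^{d-1})$ time and $\mathcal O(n)$ space, one can find a sign vector $\mathbf y^*$ such that $h(\mathbf y^*)\ge h(\mathbf y)$ for every $\mathbf y$ that is separable with respect to $\mathbf b_1,\dots,\mathbf b_n$.*

**Proof** *The case $d=3$.* The maps $(\alpha,\beta,\gamma)\mapsto(\alpha,\beta,\gamma+t\beta+t^2\alpha)$ are linear and invertible, so applying one of them to all $\mathbf b_i$ preserves separability. For each $\mathbf b_i$, at most two values of $t$ make the last coordinate zero. Trying $t=0,\dots,2n$, we can therefore make all last coordinates nonzero in $\mathcal O(n^2)$ time. Neither $h$ nor separability is affected if we negate $\mathbf b_i$, $\mathbf a_i$, and $y_i$ together, or if we scale $\mathbf b_i$ by a positive number. So we may assume that $\mathbf b_i=(\xi_i,\eta_i,1)$.

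Let $\mathbf y$ be separable by means of $\mathbf u$. As the inequalities are strict, we may take $u_2\neq0$. Then $\mathbf y$ has one sign on the points $(\xi_i,\eta_i)$ below the line $u_1\xi+u_2\eta+u_3=0$, and the opposite sign on those above it.

Sort these points and run Algorithm 1. For $0\le j\le n$, maintain the sum $\mathbf s_j$ of the vectors $\mathbf a_i$ that belong to the points in $A[1..j]$. The two sign vectors that split this prefix from the remaining points have the values

$$
\|\mathbf a_0\pm(2\mathbf s_j-\mathbf s_n)\|^2 . \tag{3}
$$

A swap changes only one prefix sum, which can be updated in constant time. Evaluate (3) for all initial prefixes, and for the changed prefix after each swap. By Lemma 3, this takes $\mathcal O(n^2)$ time and covers every separable $\mathbf y$. A second run, stopped at the best value, recovers $\mathbf y^*$.

*The case $d>3$.* Let $H_i=\mathbf b_i^\perp$. For each index $j$ and each choice of $y_j$, form the following subproblem. For all $i$ with $H_i=H_j$, fix $y_i=y_j\operatorname{sign}\langle\mathbf b_i,\mathbf b_j\rangle$ and absorb $y_i\mathbf a_i$ into $\mathbf a_0$. Replace every remaining $\mathbf b_i$ by the nonzero vector $\mathbf N_j^{\mathrm T}\mathbf b_i\in\mathbb R^{d-1}$, where the columns of $\mathbf N_j$ form a basis of $H_j$. (If no index remains, there is nothing to solve.) Solve these $2n$ subproblems one after the other, and keep the best resulting sign vector. By induction, this takes $\mathcal O(n^{d-1})$ time and $\mathcal O(n)$ space.

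To see that this suffices, let $\mathbf y$ be separable. The polyhedral cone $\{\mathbf u: y_i\langle\mathbf b_i,\mathbf u\rangle\ge0\text{ for all }i\}$ has nonempty interior and is not all of $\mathbb R^d$. So it has a facet, which spans some $H_j$. A point $\mathbf u$ in the relative interior of this facet satisfies $y_i\langle\mathbf b_i,\mathbf u\rangle>0$ whenever $H_i\ne H_j$. For $H_i=H_j$, separability forces $y_i=y_j\operatorname{sign}\langle\mathbf b_i,\mathbf b_j\rangle$. Hence $\mathbf y$ agrees with the signs fixed in the subproblem for $(j,y_j)$, and its remaining signs are separable there. ■

We can now derive the result of Gieseke et al. (2013, Theorem 5), together with a space bound.

**Theorem 5** *Let $\mathbf K$ be a kernel matrix of fixed rank $r\geq 1$ whose eigendecomposition is given. An optimal solution of task (1) can be computed deterministically in $\mathcal O(n^r)$ time if $r\le2$ and in $\mathcal O(n^{r-1})$ time if $r\ge3$, using $\mathcal O(n)$ working space.*

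**Proof** Picking out the positive eigenvalues and evaluating (2) takes $\mathcal O(n)$ time. By Lemma 1, it remains to maximize $\|\sum_i y_i\mathbf a_i\|$. Indices with $\mathbf a_i=\mathbf 0$ receive arbitrary signs and are discarded. For $r=1$, take $y_i=\operatorname{sign}\mathbf a_i$. For $r\ge2$, apply Lemma 4 with $d=\max(r,3)$, $\mathbf a_0=\mathbf 0$, and $\mathbf b_i=\mathbf a_i$, padded with a zero coordinate if $r=2$. The result is optimal by Lemma 2. ■

The two corollaries of Gieseke et al. (2013) follow as before, by applying the theorem to a truncated eigendecomposition or to the linear kernel on a space of fixed dimension.

### 3.3. Algorithmic Framework

Algorithm 2 collects the steps for $r\ge2$. Since it works with signs throughout, it needs neither a conversion to zero-one variables nor a centered kernel matrix.

---

**Algorithm 2** Exact Solution of Task (1)

**Input:** The eigendecomposition of a kernel matrix of rank $r\ge2$, and $\lambda>0$.
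**Output:** A minimizer $(\mathbf y^*,\mathbf c^*)$ of $J$.

1. Compute the vectors $\mathbf a_i$ in (2), and set aside those that are zero.
2. Reach dimension three by padding (if $r=2$) or by $r-3$ nested restrictions to hyperplanes.
3. Run Algorithm 1 on each resulting planar instance, evaluating (3) on every prefix that occurs.
4. Return the best sign vector $\mathbf y^*$ found, together with $\mathbf c^*=\mathbf c(\mathbf y^*)$.

---

## 4. Conclusions

The runtime bounds for fixed-rank unsupervised least-squares classification follow from completing a square, an induction on the dimension, and a recursive selection sort. The sort takes over the part of the original proof that carried the difficulty. Two arrays replace the arrangement, and the fact that no pair is swapped twice replaces the zone theorem.

The argument is also simpler than combining the same induction with an earlier planar method. There is no tree or subdivision to maintain, and we never have to prove that events are processed in their true angular order. Collinear points, coinciding points, and equal abscissae require neither perturbation nor separate cases.

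[^1]: For example, the points $(1,0),(2,1),(3,-1),(4,4)$, named by their abscissae, pass through the orders $1234$, $1324$, $3124$, $3214$, $3241$, $3421$, $4321$. Describing planar dichotomies as prefixes in a sequence of adjacent swaps is the viewpoint of *allowable sequences* (Goodman and Pollack, 1980).

## References

Kim Allemand, Komei Fukuda, Thomas M. Liebling, and Erich Steiner. A polynomial case of unconstrained zero-one quadratic optimization. *Mathematical Programming*, 91(1):49–52, 2001.

Bernard Chazelle, Leonidas J. Guibas, and D. T. Lee. The power of geometric duality. *BIT*, 25(1):76–90, 1985.

Herbert Edelsbrunner and Leonidas J. Guibas. Topologically sweeping an arrangement. *Journal of Computer and System Sciences*, 38(1):165–194, 1989.

Herbert Edelsbrunner, Joseph O'Rourke, and Raimund Seidel. Constructing arrangements of lines and hyperplanes with applications. *SIAM Journal on Computing*, 15(2):341–363, 1986.

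Herbert Edelsbrunner, Raimund Seidel, and Micha Sharir. On the zone theorem for hyperplane arrangements. *SIAM Journal on Computing*, 22(2):418–429, 1993.

Jean-Albert Ferrez, Komei Fukuda, and Thomas M. Liebling. Solving the fixed rank convex quadratic maximization in binary variables by a parallel zonotope construction algorithm. *European Journal of Operational Research*, 166(1):35–50, 2005.

Fabian Gieseke, Tapio Pahikkala, and Christian Igel. Polynomial runtime bounds for fixed-rank unsupervised least-squares classification. In *Asian Conference on Machine Learning*, JMLR W&CP 29, pages 62–71, 2013.

Jacob E. Goodman and Richard Pollack. On the combinatorial classification of nondegenerate configurations in the plane. *Journal of Combinatorial Theory, Series A*, 29(2):220–235, 1980.

Jacob E. Goodman and Richard Pollack. Multidimensional sorting. *SIAM Journal on Computing*, 12(3):484–507, 1983.

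George N. Karystinos and Athanasios P. Liavas. Efficient computation of the binary vector that maximizes a rank-deficient quadratic form. *IEEE Transactions on Information Theory*, 56(7):3581–3593, 2010.

Panos P. Markopoulos, George N. Karystinos, and Dimitris A. Pados. Optimal algorithms for $L_1$-subspace signal processing. arXiv:1405.6785, 2014.

Mark H. Overmars and Emo Welzl. New methods for computing visibility graphs. In *Proceedings of the 4th Annual Symposium on Computational Geometry*, pages 164–171, 1988.

Tapio Pahikkala, Antti Airola, Fabian Gieseke, and Oliver Kramer. Unsupervised multi-class regularized least-squares classification. In *12th IEEE International Conference on Data Mining*, pages 585–594, 2012.

Mojtaba Soltanalian and Ahmad Mousavi. The rank-collapse principle for quadratic optimization. arXiv:2608.07828, 2026.

Linli Xu, James Neufeld, Bryce Larson, and Dale Schuurmans. Maximum margin clustering. In *Advances in Neural Information Processing Systems 17*, pages 1537–1544, 2005.
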